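# Conditionally tight bounds on the cost of permutation tests for complementary alterations in cancer

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that search cancer data for mutually exclusive alterations associated with a quantitative target commonly assess their output with a permutation test, which repeats the search about $1/\alpha$ times to reach significance level $\alpha$. When thousands of targets are screened, $\alpha$ is small and the test costs far more than the search. The tool UNCOVER offers two searches for $k$ out of $n$ genes measured in $m$ samples: an exact integer linear program and a fast greedy algorithm.

Here we study how far its permutation test can be accelerated in the worst case. For every fixed $k\ge2$ the two searches change places. The $p$-value of the exact search has a fully polynomial randomized approximation scheme. The $p$-value of the greedy search is NP-hard to approximate within a factor $2^{(1/2-\varepsilon)m}$, even for balanced binary targets. Suppose further that satisfiability of CNF formulas of unbounded width admits no exponential speed-up over exhaustive search. Then the factor $1/\alpha$ in the cost of the greedy test cannot be lowered to $1/\alpha^{1-\varepsilon}$. Moreover, among all searches that score at least as high as the greedy one, the best exponent of $n$ for testing at levels $\alpha\ge n^{-a}$ is exactly $\min(a+1,k)$, if factors polynomial in $m$ are ignored. When $k$ is part of the input, the corresponding weaker hypothesis for circuits implies that plain resampling with the greedy algorithm has the optimal exponent among all such searches.

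## Introduction

Large sequencing projects have shown that driver alterations in one pathway tend to be mutually exclusive. Perturbation screens add a quantitative *target* for each sample, such as its viability after a gene is silenced. Sarto Basso, Hochbaum and Vandin [1] combined the two signals in the Target Associated $k$-Set problem. They proved it NP-hard and implemented an integer linear program (ILP) and a greedy algorithm in their tool UNCOVER.

With tens of thousands of alterations, some gene set scores well by chance. UNCOVER therefore permutes the target, reruns the same search, and records how often the observed score is matched. In the Project Achilles analysis of [1], 5690 targets are tested in two directions with at most 1000 permutations in the final round. A Bonferroni correction at level 0.05 would require more than 200,000 permutations for each discovery.

The relevant cost is thus the cost of the test. One may hope to reduce it by exploiting the simple form of the greedy algorithm, or by choosing a search whose null distribution is easier to compute. We show how far either approach can go.

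### Related work

The UNCOVER score extends the Dendrix score [2]. REVEALER [3] addresses the same task with an information-theoretic score, and NETPHIX [4] and SuperDendrix [5] are later ILP-based methods. Exact tests such as WExT [6] assign a $p$-value to one fixed gene set and do not account for the search.

Permutation tests have been accelerated by sequential stopping [7], tail extrapolation [8], partitioning the permutations [9] and multilevel splitting [10]. Closest to our upper bound is the importance sampler of Kimmel and Shamir [11] for the maximum of single-marker statistics on a binary phenotype. Our scheme for gene sets and real targets combines the union estimator of Karp, Luby and Madras [12] with the rounding technique for counting knapsack solutions [13].

Approximate counting is known to be hard even for monotone formulas [14]. We know of no earlier lower bound for the UNCOVER test beyond the hardness of the search itself, which says nothing about the greedy algorithm. Our reductions borrow the block encoding of Cygan et al. [15], Schuler's width reduction [16], the variable splitting of Pătraşcu and Williams [17], and Cook's idea of evaluating a circuit by greedy selection [18]. The new difficulty is that a reduction cannot choose the weight of any sample. The weights sum to zero and are assigned at random, including those inside the gadgets.

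### Our contribution

We prove four worst-case results. First, for every fixed $k\ge2$ and balanced binary targets, the greedy $p$-value is NP-hard to approximate within $2^{(1/2-\varepsilon)m}$. Under the CNF hypothesis stated below, the exponent of $1/\alpha$ in the resampling test is optimal (Theorem 1). Second, for fixed $k$ the ILP $p$-value can be approximated in polynomial time, however small it is (Theorem 2). Third, under the CNF hypothesis and for fixed $k$, no search that scores at least as high as the greedy one can be tested with a smaller exponent of $n$ than the better of these two methods (Theorem 3). Fourth, under the weaker circuit hypothesis and for unbounded $k$, resampling with the greedy algorithm has the optimal exponent among all such searches (Theorem 4).

All our hard instances follow the centring and penalty rules of [1]. In all of them the greedy algorithm finds an optimal solution on the observed data.

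## Materials and methods

We first define the testing problem. We then treat the greedy algorithm, the ILP, and the searches whose score lies between the two.

### Computational problem

There is a set $J$ of $m$ samples and a list of $n$ genes. Gene $g$ is altered in, or *covers*, the samples $A_g\subseteq J$. The size of the instance is $L=m+n+\sum_g|A_g|$. Sample $j$ has a rational weight $w_j$ and a penalty $p_j$. If $c_S(j)$ genes of a set $S$ cover $j$, the score of $S$ is

$$W(S)=\sum_{j:\,c_S(j)\ge1}\bigl(w_j-(c_S(j)-1)p_j\bigr).$$

As in [1], the weights sum to zero, and the penalty of a positive sample is the mean positive weight. Every other sample has penalty $|w_j|$; we take the absolute value because [1] requires positive penalties. Rescaling the weights by a positive constant affects nothing below.

The ILP maximizes $W(S)$ subject to $|S|\le k$. The greedy algorithm runs for at most $k$ stages. In each it adds a gene of largest *gain* $W(S\cup\{g\})-W(S)$, provided this gain is positive. Gains never increase as $S$ grows. Ties go to the first gene in the list, a convention used only in Theorem 4(b).

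A *search* is any deterministic rule $\mathcal A$ that returns at most $k$ genes. It is *admissible* if its score is always at least the greedy score. Examples are the greedy algorithm, the ILP, and greedy followed by local improvement.

Let $\mathrm{pv}_{\mathcal A}$ be the probability that $\mathcal A$ scores at least its observed score after the pairs $(w_j,p_j)$ are permuted uniformly at random. This is the quantity that the test in [1] estimates.

**The Significance problem for $\mathcal A$.** *Given an instance and a rational $\alpha>0$ such that $\mathrm{pv}_{\mathcal A}\le\alpha$ or $\mathrm{pv}_{\mathcal A}\ge2\alpha$, decide which holds, with error probability at most $1/3$.*

An algorithm for this problem sees the whole instance and need not run $\mathcal A$. Our upper bounds omit factors polynomial in the bit length of the numbers.

**Proposition 1.** *Significance for the greedy algorithm can be solved in time $O(\alpha^{-1}L\log L)$.*

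*Proof.* By Chebyshev's inequality, $O(1/\alpha)$ random permutations suffice. In each run, keep the gains in a priority queue. A sample changes the gains of its genes only when it is first covered, so a run makes $O(L)$ updates. ∎

#### Binary targets

Our lower bounds use targets with a set $N$ of $r\le m/2$ negative samples and a set $P=J\setminus N$ of positive ones. The weights are $1$ on $P$ and $-\beta$ on $N$, where $\beta=(m-r)/r\ge1$. The target is *balanced* if $r=m/2$. A random permutation makes $N$ a uniform $r$-subset of $J$.

Let $\psi(c)=1-|c-1|$, and for $X\subseteq J$ let $\overline W_X(S)=\sum_{j\in X}\psi(c_S(j))$. A positive sample contributes $\psi(c_S(j))$ to the score, and a negative one contributes $-\beta c_S(j)$. Hence

$$W(S)\le\overline W_J(S)=\sum_{g\in S}|A_g|-2\sum_{j\in J}\max(c_S(j)-1,0),\tag{1}$$

with equality exactly when $S$ covers no negative sample.

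#### Complexity hypotheses

**CNF hypothesis** [15]. *For no $\varepsilon>0$ can a bounded-error randomized algorithm decide satisfiability of formulas with $v$ variables and $M$ clauses of arbitrary width in time $2^{(1-\varepsilon)v}(v+M)^{O(1)}$.*

The **circuit hypothesis** is the same statement for Boolean circuits with $v$ inputs and $M$ gates. It follows from the CNF hypothesis. We do not use the Exponential Time Hypothesis or its strong form, whose refutation was announced in 2026. Those results concern bounded width, and the CNF hypothesis remains open [19].

Our reductions need a known solution to serve as the observed data. For a formula or circuit $\Phi$, let $\Phi^{+u}$ have $u$ additional variables and express "$\Phi$ holds, or all variables are zero". It has exactly one solution if $\Phi$ is unsatisfiable, and at least $2^u$ otherwise. If $\Phi$ is in CNF, then $\Phi^{+u}$ has the clauses $C\vee\neg z$, for every clause $C$ of $\Phi$ and every variable $z$.

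### Greedy algorithm

The greedy $p$-value can count the solutions of a formula, using little more than one sample per variable.

**Proposition 2.** *Fix $k\ge2$ and $\delta>0$. Let $\Phi$ have $v$ variables and $M$ nonempty clauses of width at most $d$, where $d\ge2$, and let one solution be given. In time $(v+M)^{O(1)}2^{O(d)}$ one can build an instance with a balanced target, $v\le m\le(1+\delta)v+O(d)$ samples, and genes of size $O(d)$, such that*

$$\mathrm{pv}_{\rm greedy}=\#\Phi\Big/\binom m{m/2},$$

*where $\#\Phi$ is the number of solutions.*

*Proof.* Choose a constant $b$ such that $h=\lfloor\log_2\binom{2b}b\rfloor$ satisfies $2b\le(1+\delta)h$. Split the variables into $s=\lceil v/h\rceil$ groups of size at most $h$. Give each group a block of $2b$ samples, and encode its assignments by distinct $b$-subsets of the block, called *codewords*.

Put $\sigma=bd+1$. Add disjoint sets $K_1,\dots,K_k$ of $\sigma$ samples each, with union $K$, and a set $Z$ of $k\sigma$ further samples. Thus $m=2bs+2k\sigma$. Call the following sets *forbidden*:

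- every singleton of $Z$;
- every $(b+1)$-subset of a block, and every $b$-subset of a block that is not a codeword;
- for each clause and each falsifying assignment to the groups that it touches, the union of the corresponding codewords.

There are at most $k\sigma+s4^b+M2^{hd}$ forbidden sets, each of size between $1$ and $bd$.

Call a set $P$ of size $m/2$ *good* if it contains $K$ and contains no forbidden set. A good set has $bs$ samples outside $K$, none in $Z$, and at most $b$ in any block. It therefore meets each block in a codeword, and these codewords satisfy every clause. Conversely, each solution gives a good set. So there are exactly $\#\Phi$ good sets.

The genes are the *core genes* $K_1,\dots,K_k$ and one *decoy* for each forbidden set $F$. Fix $a_1\in K_1$ and $a_2\in K_2$. The decoy of $F$ consists of $F$, $a_1$, $a_2$, and enough other samples of $K$ to have size $\sigma+1$.

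Let $S$ have at most $k$ genes, $i\ge1$ of which are decoys. Eq (1) gives $W(S)<k\sigma$ in each of the following cases.

- If $i\ge2$, the decoys overlap in $a_1$ and $a_2$, so $W(S)\le k\sigma+i-4(i-1)$.
- If $i=1$ and $|S|<k$, then $W(S)\le(k-1)\sigma+1$.
- If $i=1$ and $|S|=k$, then $S$ contains $K_1$ or $K_2$, which meets the decoy. So $W(S)\le k\sigma+1-2$.

Thus no score exceeds $k\sigma$, and $k\sigma$ is attained exactly when $S$ consists of all the core genes and $K\subseteq P$.

Suppose $K\subseteq P$. The initial gain of the decoy of $F$ is $\sigma+1$ if $F\subseteq P$, and at most $\sigma-1$ otherwise. If $P$ is not good, the greedy algorithm therefore starts with a decoy. If $P$ is good, it selects all the core genes, each with gain $\sigma$. So the greedy score reaches $k\sigma$ exactly when $P$ is good. Take the good set of the given solution as the observed positive set. ∎

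**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon<1/2$, and consider balanced binary targets.*

*(a) It is NP-hard to distinguish $\mathrm{pv}_{\rm greedy}=1/\binom m{m/2}$ from $\mathrm{pv}_{\rm greedy}\ge2^{-\varepsilon m}$, even when gene sizes are bounded by a constant depending on $\varepsilon$. In particular, it is NP-hard to approximate $\mathrm{pv}_{\rm greedy}$ within a factor $2^{(1/2-\varepsilon)m}$.*

*(b) Under the CNF hypothesis, Significance for the greedy algorithm cannot be solved in time $L^{O(1)}/\alpha^{1-\varepsilon}$.*

*Proof.* Let $\delta=\varepsilon/4$.

(a) Given a 3-CNF formula $\Phi$ on $v$ variables, apply Proposition 2 to $\Phi^{+u}$ with $u=\lceil v/\delta\rceil$. If $\Phi$ is unsatisfiable, the $p$-value is $1/\binom m{m/2}\le(m+1)2^{-m}$. Otherwise it is at least $2^{u-m}$, and for large $v$,

$$m-u\le v+\delta(v+u)+O(1)\le2\delta m+O(1)\le\varepsilon m.$$

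For large $m$ the ratio between the two cases exceeds the square of $2^{(1/2-\varepsilon)m}$.

(b) Let $\Phi$ have $v$ variables and $M\ge1$ clauses, none containing a variable twice. Put $d=\lceil\delta^{-1}\log_2(M+1)\rceil$. We first reduce the width as in [16]. While some clause has more than $d$ literals, choose $d$ of them and branch: either shorten the clause to these literals, or set them all to false.

A path in the branching tree has at most $M$ steps of the first kind and at most $s=\lfloor v/d\rfloor$ of the second. There are thus at most $\binom{M+s}s\le(M+1)^s\le2^{\delta v}$ leaves. The formula $\Phi$ is satisfiable exactly when some leaf formula is.

For each leaf formula $\Theta$, apply Proposition 2 to $\Theta^{+1}$ and set $\alpha=1/\binom m{m/2}$. The $p$-value is $\alpha$ if $\Theta$ is unsatisfiable, and at least $2\alpha$ otherwise. Moreover,

$$L=(v+M)^{O(1)},\qquad 1/\alpha\le2^m\le2^{(1+\delta)v}(M+1)^{O(1)}.$$

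Run the supposed algorithm $O(v)$ times at each leaf and take majorities. This decides $\Phi$ with bounded error in time $2^{(1-\varepsilon+2\delta)v}(v+M)^{O(1)}$, contradicting the hypothesis. ∎

Both exponents are sharp. For balanced targets the constant estimate $2^{-m/2}$ is always within a factor $2^{m/2}$, and Proposition 1 matches (b).

### ILP formulation

The optimum reaches a threshold exactly when some gene set does. Its tail event is therefore a union of simple events, which makes it tractable.

**Theorem 2.** *Fix $k\ge1$. For arbitrary rational targets and $0<\varepsilon\le1$, a randomized algorithm estimates $\mathrm{pv}_{\rm ILP}$ within relative error $\varepsilon$, with probability at least $2/3$, in time $(n^k\varepsilon^{-2}+m^k)\,m^{O(1)}$.*

We prove this in the Supplementary Material. The two searches have the same score when $k=1$, so Theorem 1 needs its condition $k\ge2$.

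### Admissible searches

Theorem 1 relies on permutations for which the greedy algorithm misses the optimum. To cover every admissible search, we use a target with few negative samples, whose random positions steer the greedy algorithm to a candidate solution.

Fix integers $r\ge1$ and $Q\ge4$ and a set $U$ of samples, and put $\kappa=2|U|+1$. Besides $U$ there are $r$ *blocks*, each made of $Q$ *cells* of $\kappa$ samples. The target is binary with $r$ negative samples, so $1+\beta=m/r\ge Q\kappa$. A word $x\in[Q]^r$ names one cell in each block. We say that $N$ *spells* $x$ if it has one sample in each named cell.

The blocks are partitioned into at most $k$ *parts*. For each part, and each way of naming one cell in each of its blocks, there is a *selector* gene. It covers all the other cells of those blocks, together with some subset of $U$. A word $x$ thus determines a set $S_x$ with one selector per part. All remaining genes are subsets of $U$ and are called *inner* genes.

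**Proposition 3.** *Let $Y\subseteq[Q]^r$ and $\tau\ge0$ satisfy the following conditions.*

*(i) If $|S|\le k$ and $S$ consists of $S_x$ and inner genes, then $\overline W_U(S)\le\tau$, with equality only if $x\in Y$.*

*(ii) If $x\in Y$, then greedy maximization of $\overline W_U$ over the inner genes, starting from $S_x$ and using at most $k$ genes in total, reaches $\tau$.*

*Let the observed negative set spell a word of $Y$, and put $q=\kappa^r/\binom mr$. Then $q\ge(6Q)^{-r}$, and every admissible search $\mathcal A$ satisfies*

$$|Y|\,q\le\mathrm{pv}_{\mathcal A}\le3^r|Y|\,q.$$

*Proof.* The bound on $q$ follows from $m\le2rQ\kappa$ and $\binom mr\le(em/r)^r$. For a part $I$ with $s_I$ blocks, put $B_I=s_I(Q-1)\kappa$. Let $t=\tau+\sum_IB_I$.

The blocks of $I$ contribute $B_I$ to $\overline W_J(S)$ if $S$ has exactly one selector of $I$, and $0$ if it has none. If it has two or more, fix two of them. Only samples covered once contribute positively, and each such sample is omitted by one of these two selectors. The contribution is then at most $2s_I\kappa\le B_I-\kappa$.

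Since $U$ contributes at most $|U|<\kappa$, a set with score at least $t$ has exactly one selector per part. By (i) and Eq (1), no score exceeds $t$. Moreover, a score of $t$ requires that $N$ lie in the union of $U$ and the cells named by some $x\in Y$. For each $x$, the number of such sets $N$ is at most

$$\binom{(r+1)\kappa}r\le\kappa^r\frac{(r+1)^r}{r!}=\kappa^r\prod_{i=1}^r\Bigl(1+\frac1i\Bigr)^i\le3^r\kappa^r.$$

Now let $N$ spell $x\in Y$, and suppose the greedy algorithm has so far selected only genes of $S_x$.

- In an unused part $I$, the selector of $x$ has gain at least $B_I-|U|$. This exceeds $|U|$, and hence the gain of every inner gene.
- Any other selector of that part covers a negative sample. Its gain is at most $B_I-(1+\beta)+|U|<B_I-|U|$.
- In a used part, every cell contributes at most $-\kappa$ to a gain, since it is either covered or has total weight $\kappa-(1+\beta)$. The selectors of that part have negative gain from then on.

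So the algorithm selects $S_x$ and continues with inner genes only. All samples of $U$ are positive, so by (ii) it scores $t$.

Every admissible search therefore scores $t$ whenever $N$ spells a word of $Y$, and in particular on the observed data. This event has probability $|Y|q$. The count above gives the upper bound. ∎

**Theorem 3.** *Fix $k\ge2$ and a rational $a>0$, put $\gamma=\min(a+1,k)$, and consider inputs with $\alpha\ge n^{-a}$. Significance can be solved in time $n^\gamma m^{O(1)}$ for the greedy algorithm if $a\le k-1$, and for the ILP if $a\ge k-1$. Under the CNF hypothesis, it cannot be solved in time $n^{\gamma-\varepsilon}m^{O(1)}$ for any admissible search and any $\varepsilon>0$, even for binary targets.*

*Proof.* The upper bounds follow from $O(1/\alpha)$ greedy runs of cost $O(kmn)$, and from Theorem 2. Lowering $a$ only shrinks the set of inputs, so for the lower bound we may assume $\varepsilon<a\le k-1$.

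*Splitting the variables.* Choose an integer $h$ with $\theta=ah/(h+4)>a-\varepsilon$. Let $\Phi$ have $v$ variables and $M$ clauses. Let $r$ be the least positive multiple of $k-1$ with $hr+(h+4)r/a\ge v$, and let $\ell=\lceil(h+4)r/a\rceil$. Then

$$(1+\theta)\ell\le v+O(1).\tag{2}$$

Add unused variables so that $\Phi$ has $hr+\ell$ variables, and pass to $\Phi^{+3r}$. Give each of $r$ blocks $h$ variables of $\Phi$ and three of the additional variables. The $Q=2^{h+3}$ cells of a block correspond to the assignments to its variables. Write $y$ for an assignment to the remaining $\ell$ variables.

Let $Y$ be the set of words $x$ that extend to a solution $(x,y)$ of $\Phi^{+3r}$. The observed negative set spells the all-zero assignment. We have $|Y|=1$ if $\Phi$ is unsatisfiable, and $|Y|\ge8^r\ge2\cdot3^r$ otherwise. Once (i) and (ii) are verified, Proposition 3 shows that $\Phi$ is decided by Significance at the level

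$$\alpha=3^rq\ge(2Q)^{-r}\ge2^{-a\ell}.\tag{3}$$

*The genes.* Divide the blocks into $k-1$ equal parts, and say that the selectors of part $i$ have class $i$. Add one inner gene, of class $k$, for each $y$. Every gene now represents a partial assignment.

Let $U$ consist of the pairs $(C,i)$, where $C$ is a clause of $\Phi^{+3r}$ and $0\le i\le k$. A gene of class $i$ covers $(C,0)$ and $(C,i)$ for each clause $C$ in which it makes some literal true. Let $\tau$ be twice the number of clauses.

A set $S$ as in (i) has at most one gene of each class. If $c\ge1$ of its genes satisfy $C$, the samples of $C$ contribute $(2-c)+c=2$ to $\overline W_U(S)$. If none does, they contribute $0$. This proves (i). If $x\in Y$, then either $S_x$ already has value $\tau$ or some inner gene raises it to $\tau$. The last greedy stage takes a gene of largest gain, which proves (ii).

*Running time.* Each part has $Q^{r/(k-1)}\le2^{a\ell/(k-1)}\le2^\ell$ selectors. Hence $2^\ell\le n\le k2^\ell$, and Eq (3) gives $\alpha\ge n^{-a}$. Also $m=(v+M)^{O(1)}$. Building the instance and running the supposed algorithm takes time $2^{(a+1-\varepsilon)\ell}(v+M)^{O(1)}$. Since $a+1-\varepsilon<1+\theta$, Eq (2) shows that this contradicts the CNF hypothesis. ∎

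When $k$ may grow, the greedy stages can evaluate a whole circuit. The lower bound then keeps growing as $\alpha$ decreases, and it needs only the weaker hypothesis.

**Theorem 4.** *Assume the circuit hypothesis, and let $k$ be part of the input. For every admissible search and every $\varepsilon>0$:*

*(a) for each rational $a>0$, Significance cannot be solved in time $O(L^{a+1-\varepsilon})$ on inputs with binary targets and $\alpha\ge L^{-a}$;*

*(b) Significance cannot be solved in time $L^{O(1)}/\alpha^{1-\varepsilon}$ on inputs with balanced binary targets.*

Proposition 1 matches both bounds. We prove Theorem 4 in the Supplementary Material.

## Results and discussion

### Comparison of the two searches

Table 1 collects the bounds. For fixed $k$, greedy resampling has the best exponent down to the level $\alpha=n^{-(k-1)}$. Below that level the exact search, tested as in Theorem 2, has the best exponent, and its cost stops growing. The cost of the greedy test continues to grow.

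**Table 1. Worst-case time for Significance.**

| Setting | Achieved | Excluded | Hypothesis |
|---|---|---|---|
| Fixed $k\ge2$, greedy search | $L\log L/\alpha$ | $L^{O(1)}/\alpha^{1-\varepsilon}$ | CNF |
| Fixed $k\ge2$, best admissible search, $\alpha\ge n^{-a}$ | $n^{\min(a+1,k)}m^{O(1)}$ | $n^{\min(a+1,k)-\varepsilon}m^{O(1)}$ | CNF |
| Unbounded $k$, best admissible search, $\alpha\ge L^{-a}$ | $L^{a+1}\log L$ | $L^{a+1-\varepsilon}$ | circuit |
| Unbounded $k$, best admissible search | $L\log L/\alpha$ | $L^{O(1)}/\alpha^{1-\varepsilon}$ | circuit |

The construction also gives an unconditional example. On the unsatisfiable instances of Theorem 1(a), both searches report the same genes with the same score. The greedy $p$-value is $1/\binom m{m/2}$, the smallest possible. The ILP $p$-value is $\Pr[K\subseteq P]$, which tends to the constant $2^{-k\sigma}$. So agreement of the two searches on the observed data, as seen in three of the four comparisons in [1], does not imply that their $p$-values are close.

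### Scope of the lower bounds

The lower bounds apply to every method that reproduces the decision of the permutation test on all inputs, whether by importance sampling, splitting or tail fitting. They do not rule out cheaper conservative tests, or methods that are accurate on typical cancer data.

Theorems 3 and 4(a) use strongly unbalanced targets and some very frequent alterations, which the frequency filter in [1] would remove. Theorems 1 and 4(b) use balanced targets, and their genes have size at most logarithmic in the size of the source formula or circuit.

## Conclusion

We have studied the cost of the permutation test in UNCOVER. For fixed $k\ge2$, the $p$-value of the exact search can be approximated in polynomial time, while that of the greedy search is NP-hard to approximate. Under exhaustive-search hypotheses for satisfiability, we determined the optimal exponent of testing over all searches that score at least as high as the greedy one, for both fixed and unbounded $k$.

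Two questions remain open. One is whether Theorem 3 holds for balanced targets. The other is the exact polynomial factor multiplying $1/\alpha$ for the greedy search when $k$ is fixed and $\alpha<n^{-(k-1)}$.

## Supplementary Material

### Proof of Theorem 2

Let $\mathcal S$ be the family of sets of at most $k$ genes, and let $\Lambda=|\mathcal S|=O(n^k)$. Compute the observed optimum $t$ by enumeration. Let $E_S$ be the set of permutations under which $S$ scores at least $t$, and let $E=\bigcup_SE_S$. Then $\mathrm{pv}_{\rm ILP}=|E|/m!>0$.

*One gene set.* Put $\phi_i(0)=0$ and $\phi_i(c)=w_i-(c-1)p_i$ for $c\ge1$. Let $\nu=(\nu_0,\dots,\nu_k)$ be a vector of nonnegative integers with sum $i\le m$. Let $H_\nu(z)$ count the maps $f:[i]\to\{0,\dots,k\}$ that take each value $c$ exactly $\nu_c$ times and satisfy $\sum_{j\le i}\phi_j(f(j))\ge z$. Writing $\mathbf e_c$ for a unit vector, we have

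$$H_0(z)=\mathbf 1[z\le0],\qquad H_\nu(z)=\sum_{c:\,\nu_c>0}H_{\nu-\mathbf e_c}(z-\phi_i(c)).$$

Define $\hat H_\nu$ by the same recurrence, rounding each nonzero sum up to a power of $1+1/m$. By induction,

$$H_\nu\le\hat H_\nu\le(1+1/m)^iH_\nu\le3H_\nu.$$

Each $\hat H_\nu$ is a nonincreasing step function whose nonzero values lie in $[1,3(k+1)^m]$, so it has $O(m^2)$ steps. Its breakpoints are sums of at most $m$ values $\phi_j(c)$. All these functions can therefore be computed in time $m^{k+O(1)}$ by merging lists of breakpoints.

For $S\in\mathcal S$, let $\nu_c$ be the number of samples covered exactly $c$ times. Then $|E_S|=H_\nu(t)\prod_c\nu_c!$. Put $u_S=\hat H_\nu(t)\prod_c\nu_c!$, so that $|E_S|\le u_S\le3|E_S|$.

If $u_S>0$, we sample from $E_S$ as follows, starting at $(\nu,t)$. In a state $(\nu,z)$ whose vector has sum $i\ge1$, set $f(i)=c$ with probability

$$\hat H_{\nu-\mathbf e_c}(z-\phi_i(c))\big/\hat H_\nu(z),$$

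and move to $(\nu-\mathbf e_c,z-\phi_i(c))$. Abort with the remaining probability. The product of these probabilities telescopes, so each counted map is produced with probability exactly $1/\hat H_\nu(t)$, for the initial $\nu$.

Finally, for each $c$, assign the target values with $f(i)=c$ to the samples covered $c$ times, in uniformly random order. Every permutation of $E_S$ is produced with probability exactly $1/u_S$, and no other permutation is produced.

*The union.* We use the method of [12]. Let $u=\sum_Su_S$. A *trial* chooses $S$ with probability $u_S/u$ and runs its sampler. If the sampler aborts, put $X=0$. If it returns $\pi$, draw independent uniform sets $S'\in\mathcal S$ until $\pi\in E_{S'}$, and let $X$ be the number of draws.

If $\pi$ belongs to $d(\pi)$ of the sets $E_S$, it is produced with probability $d(\pi)/u$. Given $\pi$, the variable $X$ is geometric with mean $\Lambda/d(\pi)$. Hence

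$$\mu=\mathbf E[X]=\frac{\Lambda|E|}u,\qquad \mathbf E[X^2]\le\sum_{\pi\in E}\frac{d(\pi)}u\cdot\frac{2\Lambda^2}{d(\pi)^2}\le2\Lambda\mu.$$

Since $|E|\le u\le3\Lambda|E|$, we have $1/3\le\mu\le\Lambda$.

Run independent trials until $T=\lceil400\Lambda/\varepsilon^2\rceil$ draws have been made in total. Let $R$ be the index of the trial in which the last draw occurs. Put $R_0=T/\mu\ge400/\varepsilon^2$, and let

$$R_-=\lfloor(1-\varepsilon/4)R_0\rfloor,\qquad R_+=\lceil(1+\varepsilon/4)R_0\rceil\le2R_0.$$

The sum of the first $R_\pm$ values of $X$ has variance at most $4\Lambda T$. Its mean is at least $\varepsilon T/4$ below $T$ for $R_-$, and at least that far above $T$ for $R_+$. By Chebyshev's inequality, each of the events $R\le R_-$ and $R>R_+$ has probability at most $64\Lambda/(\varepsilon^2T)\le0.16$.

Outside these events, $|R/R_0-1|\le\varepsilon/2$. The output

$$\frac{uT}{\Lambda R\,m!}=\frac{R_0}R\,\mathrm{pv}_{\rm ILP}$$

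then has relative error at most $\varepsilon$. Since $R_+\le6T$, we may stop after $6T$ trials without increasing the failure bound. Each call to the sampler and each draw costs $m^{O(1)}$, which gives the stated time. ∎

### Proof of Theorem 4

Gates have fan-in at most two, and constant gates are allowed. Both parts use the following encoding of a circuit.

For each wire $\omega$, create two *elements* $(\omega,0)$ and $(\omega,1)$. Give each gate a nonempty set of private elements. An *option* of a gate assumes a value $\xi_\omega$ on each incoming wire, which determines an output $\xi$. The option consists of:

- the private elements of the gate;
- $(\omega,1-\xi_\omega)$ for each incoming wire $\omega$;
- $(\omega,\xi)$ for each outgoing wire $\omega$.

An input with value $\xi$ likewise uses $(\omega,\xi)$ on each outgoing wire. An output gate keeps only its options with $\xi=1$. The two ends of a wire use different elements exactly when they agree on its value. For an accepted input, the options given by evaluating the circuit are called *correct*. They are pairwise disjoint.

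**Part (a).** We may assume $\varepsilon<a$. Let $\Phi$ be a circuit with $v$ inputs and $M$ gates. Split its variables as in the proof of Theorem 3, without the divisibility condition on $r$. That step is valid for every $a>0$, and it gives $Y$, $\alpha$ and Eqs (2) and (3).

Build a circuit $\Psi$ accepting exactly $Y$: take one copy of $\Phi^{+3r}$ for each fixed value of $y$, and join the copies by a balanced tree of OR gates. It has $2^\ell(v+M)^{O(1)}$ gates. The *level* of a gate is one more than the largest level of a gate feeding it, or $1$ if there is none. Let $\Delta$ be the largest level, and let $\Gamma$ be the largest number of wires at a gate. Both are polynomial in $v+M$.

Give a gate of level $i$ enough private elements that its options have size $\sigma_i=2\Gamma+\Delta-i$. It then has at least $\Gamma$ private elements. Let $U$ be the set of all elements, and let the options be the inner genes.

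Each block forms its own part. A selector covers the elements used by its input values on the wires leaving its variables. Let $k$ be $r$ plus the number of gates, and let $\tau=|U|$.

We always have $\overline W_U(S)\le|U|$, with equality only if every element is covered exactly once. In that case $S$ has one option per gate, and the two ends of every wire agree. So $\Psi$ accepts $x$, which proves (i).

For (ii), let $x\in Y$ and suppose that all options selected so far are correct. Let $i$ be the least level of a gate with no selected option. The correct option of any such gate at level $i$ has gain $\sigma_i$. Every other option has smaller gain:

- an incorrect option of such a gate overlaps a selected gene on an incoming wire;
- an option at a higher level has size less than $\sigma_i$;
- an option of an already selected gate loses at least $\Gamma$ on private elements and gains at most $\Gamma$ on wires.

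By induction the algorithm selects all the correct options and reaches $\tau$.

The instance has $2^\ell\le L\le2^\ell(v+M)^{O(1)}$, since $Q$ is constant and there are only $rQ$ selectors. Thus $\alpha\ge L^{-a}$ by Eq (3). An algorithm with running time $O(L^{a+1-\varepsilon})$ would decide $\Phi$ in time $2^{(a+1-\varepsilon)\ell}(v+M)^{O(1)}$. By Eq (2), this contradicts the circuit hypothesis.

**Part (b).** With a balanced target, about half the samples of any gadget are negative. We therefore represent each element by many samples, and we repeat the circuit to make accidental acceptance unlikely.

We use Hoeffding's bound [20]: among $s$ draws without replacement, the positive fraction exceeds its mean by at least $\eta$ with probability at most $e^{-2\eta^2s}$. The same bound holds for deviations below the mean.

*Construction.* Let $\Phi$ be a circuit with $v$ inputs. Turn its inputs into identity gates, and insert further identity gates so that every fan-out is at most two. Take $2(v+3)$ disjoint copies. Feed them from $v$ new input nodes through binary trees of identity gates. Let $k$ be the total number of nodes, counting both inputs and gates.

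Encode this circuit as above, treating the output of every copy as an output gate. Each input node also gets private elements and has two options, one for each value. A node has at most four wires, so we can choose the private elements to give every option exactly five elements.

Give each element a cell of $5\lambda$ samples, and add $2k$ further cells of this size. Here $\lambda=\lceil40\ln(4c)\rceil$, where $c$ is the total number of cells. Add a special sample $j_i$ for each input $i$. There are two kinds of genes, all of size $\sigma=10\lambda+1$.

- There are $k$ disjoint *spare* genes. Each consists of two of the further cells and one new sample.
- For each option, there is a gene for every choice of $2\lambda$ samples in each of its five cells and one additional sample. For the value $1$ of input $i$, the additional sample is $j_i$. For any other option, it is any further sample of the five cells.

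List the spare genes first. Then list the other genes by node in topological order, with value $1$ before value $0$ at each input. Add unaltered samples until $m$ is even and at least $\max(2k\sigma,20v^2)$. There are at most $k+4k\cdot2^{25\lambda}$ genes, so the instance has polynomial size.

By Eq (1), no score exceeds $k\sigma$. This score is attained exactly by $k$ disjoint genes contained in $P$. Choose an observed balanced target that is positive on all spare genes. The greedy algorithm selects them, so every admissible search has observed score $k\sigma$.

Put $\alpha=2^{-(v+3)}$. Call a cell *overfull* if it has at least $4\lambda$ positive samples, and *typical* if it has more than $2\lambda$ and fewer than $4\lambda$.

*Suppose $\Phi$ is unsatisfiable.* Let $S$ consist of $k$ disjoint genes contained in $P$, and let $f$ cells be overfull. The cell of an element meets at most two genes of $S$, and at most one unless it is overfull. So every node has at most two genes in $S$. Each node with two genes, and each spare gene in $S$, has an overfull cell of its own. Since $|S|=k$, at most $f$ nodes have no gene in $S$.

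Every copy of $\Phi$ contains a node with no gene, or an overfull cell belonging to a private element or an internal wire. Otherwise its selected options would agree on all internal wires and describe an accepting computation. Hence $2(v+3)\le2f$.

Apply Hoeffding's bound with $\eta=0.3$ to the union of any $v+3$ cells. A union bound over the choices of these cells gives

$$\mathrm{pv}_{\mathcal A}\le\bigl(c\,e^{-0.9\lambda}\bigr)^{v+3}\le\alpha.$$

*Suppose $\Phi$ accepts $x$.* Consider the event that, for every $i$, the sample $j_i$ is positive exactly when $x_i=1$. Its probability is at least $(1/2-v/m)^v\ge2^{-v-1}$. Given this event, the positive fraction of the other samples lies in $[0.45,0.55]$. All cells are then typical with conditional probability at least $1-2c\,e^{-\lambda/40}\ge1/2$.

When both events occur, the greedy algorithm selects a gene for the correct option of each node in turn. To see this, suppose it has done so for all nodes before $g$. A gene has the maximum possible gain $\sigma$ exactly when it lies in $P$ and avoids all selected genes.

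Since cells are typical, this fails for spare genes, and for genes whose option shares an element with a selected option. In particular, it fails for all genes of earlier nodes, and for the incorrect options of $g$ if $g$ is a gate. The correct option of $g$ uses untouched typical cells, so one of its genes has gain $\sigma$. If $g$ is input $i$, then value $1$ is listed first and is available exactly when $x_i=1$. The first gene with gain $\sigma$ therefore belongs to the correct option of $g$.

The greedy score is thus $k\sigma$, and $\mathrm{pv}_{\mathcal A}\ge2^{-v-2}=2\alpha$. An algorithm with running time $L^{O(1)}/\alpha^{1-\varepsilon}$ would decide $\Phi$ in time $2^{(1-\varepsilon)v}$ times a polynomial in its size, contradicting the circuit hypothesis. ∎
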